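\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Oo}{\Omega}
\newcommand{\oo}{\omega}
\newcommand{\ffi}{\varphi}
\newcommand{\pr}{\mathit{pr}}
\newcommand{\EB}{\mathit{EB}}
\newcommand{\CB}{\mathit{CB}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\sen}[1]{\langle #1\rangle}
\newcommand{\imp}{\Rightarrow}
\newcommand{\biimp}{\Leftrightarrow}
\newcommand{\test}{\mathit{test}}
\newcommand{\step}{\mathit{step}}

\title{Ambiguity about the meaning of belief}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern and Kets showed that ambiguity about primitive propositions can be
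translated away, and left open how to treat ambiguity about belief itself,
where one player takes belief to be proof and another uses possible worlds.
We give a semantics for this, using their language of probability and common
belief, finite structures, and recursively enumerable extensions of Peano
arithmetic as axiom systems. When both kinds of player are present, we prove a
dichotomy. If every axiom system in use proves some iterate of its own
inconsistency, then the logic is decidable and translates into the standard
one, but players with a common prior can agree to disagree. Otherwise, and in
particular if one of the systems has only true axioms, the logic has neither
such a translation nor a recursive axiomatization. This holds whether or not
the players are aware of the ambiguity.
\end{abstract}

\section{Introduction}\label{sec:intro}

Models of interactive belief take for granted that the players mean the same
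thing by ``believes.'' Often they do not. An auditor who believes that a firm
is solvent may mean that she can derive its solvency from her evidence by
accepted rules. An analyst may mean only that the firm is solvent in every
scenario that he takes seriously. When the two of them reason about what is
common belief between them, both meanings are in play at once.

Halpern and Kets (2014) developed a logic in which players may interpret
primitive propositions differently. It has one semantics for players who are
aware of this (\emph{innermost scope}) and one for players who are not
(\emph{outermost scope}). Their main results say that such ambiguity can be
eliminated. The valid formulas are those of the standard, decidable logic of
Fagin and Halpern (1994), and every formula can be translated into the standard
language once that language has a proposition $(p,i)$ for ``$p$, as $i$
understands it.'' They close by raising the problem of ambiguity about belief
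itself, with one player taking belief to be the possession of a proof in an
axiom system and another using possible worlds.

Here we give a semantics for that situation, and determine exactly when the
ambiguity can still be eliminated. We keep the language and the finite
structures of Halpern and Kets. Each player is now either a
\emph{possible-worlds player} or a \emph{prover}. A prover has a recursively
enumerable axiom system extending Peano arithmetic ($\PA$), and believes what
she can prove from it, given a description of the structure and her own
information. Different provers may have different systems. A system has
\emph{finite height} if it proves a contradiction, or proves that it proves a
contradiction, or proves that it proves that, and so on. A system whose axioms
are true has infinite height.

Our main result (Theorem~\ref{thm:main}) is that, if there is at least one
player of each kind, then under either scope the following are equivalent:
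\begin{itemize}
\item the logic has a recursive axiomatization;
\item the logic is decidable;
\item every formula can be translated into the standard language;
\item every prover can agree to disagree with a possible-worlds player, despite
a common prior and a common interpretation of the primitive propositions;
\item every prover's axiom system has finite height.
\end{itemize}
Thus, a single player who takes belief to be provability in $\PA$ rules out
every recursive axiomatization. Moreover, axiomatizability can be recovered only
by giving up Aumann's (1976) agreement theorem, the result that led Halpern and
Kets to study ambiguity.

The reason is not that the players discuss hard mathematics. Primitive
propositions are simply true or false at each state, and if the provers share
one axiom system, then truth in a given structure with rational probabilities
can be checked in polynomial time (Theorem~\ref{thm:common}). The reason lies
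in common belief. Suppose that $q$ fails only at a state many steps away. A
possible-worlds player concludes that $q$ is not common belief, and the number
of steps plays no further role. A prover can conclude only that common belief
of $q$ amounts to an iterated inconsistency statement, and the number of
iterations records the distance. By L\"ob's (1955) theorem, she can prove two
such statements equivalent only if the distances are equal, provided that her
system has infinite height. So the language can compare depths of mutual
belief, and depths can serve as the counters of a machine.

Treating belief as derivability has a long history; see Konolige (1986) and
Fagin, Halpern, Moses, and Vardi (1995, Chapters 9--10). The propositional logic
of provability in $\PA$ is decidable (Solovay 1976), and its variable-free
sentences have a simple normal form (Boolos 1976), which we use. Artemov and
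Beklemishev (2005) survey this work and its extensions to several theories. The
logic of provability with first-order quantifiers is not axiomatizable
(Vardanyan 1986), but our language has no quantifiers. Common knowledge is
known to lead to undecidability when combined with time and perfect recall
(Halpern and Vardi 1989) or with iterated announcements (Miller and Moss 2005);
our structures are static. The closest precedent for our lower bound is the
work of Dawar, Gr\"adel, and Kreutzer (2004), who show that modal logic with
inflationary fixed points is undecidable because it can compare the heights of
trees. Here the ability to compare comes without any new operator in the
language.

We define the semantics in Section~\ref{sec:model}.
Sections~\ref{sec:finite} and~\ref{sec:infinite} deal with finite and infinite
heights, and Section~\ref{sec:main} combines them with an analysis of agreeing
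to disagree. Section~\ref{sec:common} gives upper bounds when the provers share
an axiom system, and Section~\ref{sec:concl} discusses the scope of the results.

\section{Syntax and Semantics}\label{sec:model}

\subsection{Syntax and structures}

Fix a set $N=\{1,\ldots,n\}$ of players, with $n\ge2$, and a countably infinite
set $\Phi$ of primitive propositions. The language $\mathcal L(\Phi)$ is
generated from $\Phi$ by negation, conjunction, the operators $\CB_G$ for
nonempty $G\subseteq N$, and \emph{probability formulas}
\[
a_1\pr_j(\ffi_1)+\cdots+a_k\pr_j(\ffi_k)\ge b
\]
with rational $a_1,\ldots,a_k,b$. We write $B_j\ffi$ for $\pr_j(\ffi)\ge1$ and
$\EB_G\ffi$ for $\bigwedge_{j\in G}B_j\ffi$. Exponents on operators denote
iteration, and $\true$, $\false$, $\vee$, $\imp$, and $\biimp$ are the usual
abbreviations.

A \emph{structure} $M$ has a finite nonempty set $\Oo$ of states. For each
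player $j$, it has a partition $\Pi_j$ of $\Oo$, an interpretation $\pi_j$ that
gives a truth assignment to $\Phi$ at each state, and a probability measure
$\mu_{j,\oo}$ on the subsets of $\Oo$ for each state $\oo$. The measure
$\mu_{j,\oo}$ is concentrated on the cell $\Pi_j(\oo)$ and depends only on that
cell. The structure has a \emph{common interpretation} if all the $\pi_j$ are
equal. It has a \emph{common prior} $\nu$ if $\nu$ gives each state positive
probability and $\mu_{j,\oo}=\nu(\cdot\mid\Pi_j(\oo))$ for all $j$ and $\oo$.

Write $\oo\to_j\oo'$ if $\mu_{j,\oo}(\oo')>0$. This relation is serial and
transitive. For a word $w=j_1\cdots j_k$ over $N$, write $\oo\to_w\oo'$ if there
is a path $\oo=\oo_0\to_{j_1}\cdots\to_{j_k}\oo_k=\oo'$.

\subsection{Readings of belief}

A \emph{sentence} is a sentence of arithmetic, and it is \emph{true} if it
holds in the natural numbers. Let $\bot$ be $0=1$, and let $\top$ be its
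negation. Write $\alpha\preceq\alpha'$ if $\PA$ proves $\alpha\imp\alpha'$, and
$\alpha\equiv\alpha'$ if $\PA$ proves $\alpha\biimp\alpha'$. Recall that the
theorems of $\PA$ are true, and that $\PA$ proves every true $\Sigma_1$
sentence.

An \emph{axiom system} is a recursively enumerable arithmetical theory
$T\supseteq\PA$, given with a standard $\Sigma_1$ provability predicate
$\mathrm{Prov}_T$ for which $\PA$ verifies the inclusion. Each player $j$ has a
\emph{reading} $\beta_j$, which is an operator on sentences. If $j$ is a
possible-worlds player, then $\beta_j\alpha=\alpha$. If $j$ is a prover with
axiom system $T_j$, then
$\beta_j\alpha=\mathrm{Prov}_{T_j}(\ulcorner\alpha\urcorner)$. The readings are
fixed parameters of the logic. We need only the following standard properties
(see Boolos 1993; Artemov and Beklemishev 2005).
\begin{description}
\item[P1.] $\beta_j\top\equiv\top$ and
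$\beta_j(\alpha\wedge\alpha')\equiv\beta_j\alpha\wedge\beta_j\alpha'$; if
$\alpha\preceq\alpha'$, then $\beta_j\alpha\preceq\beta_j\alpha'$.
\item[P2.] If $\sigma$ is $\Sigma_1$, then $\sigma\preceq\beta_j\sigma$.
\item[P3.] If $j$ is a prover, then $\beta_j\alpha$ is $\Sigma_1$, and
$\beta_j(\beta_j\alpha\imp\alpha)\preceq\beta_j\alpha$.
\end{description}
The last property is the formalized version of L\"ob's theorem.

For $w=j_1\cdots j_k$, let $\beta_w=\beta_{j_1}\cdots\beta_{j_k}$. Call $u$ a
\emph{subword} of $w$ if it is obtained by deleting letters of $w$. If $\sigma$
is $\Sigma_1$, then so is every $\beta_v\sigma$. Induction on $w$, using P1 and
P2, therefore gives
\begin{equation}\label{eq:subword}
\beta_u\sigma\preceq\beta_w\sigma\quad
\text{if $\sigma$ is $\Sigma_1$ and $u$ is a subword of $w$.}
\end{equation}

The \emph{height} $h_j$ of a prover $j$ (also known as the characteristic of
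$T_j$) is the least $h\ge0$ such that $T_j$ proves $\beta_j^h\bot$, and is
$\infty$ if there is no such $h$. Thus, $\beta_j^k\bot$ is true iff $k>h_j$. A
system that is \emph{$\Sigma_1$-sound}, that is, proves no false $\Sigma_1$
sentence, has infinite height. The consistent system obtained by adding to
$\PA$ the axiom that $\PA$ is inconsistent has height 1.

\subsection{Capturing ambiguity about belief}

Since provers reason about the beliefs of other provers, a formula must be
something that can itself be proved. We therefore associate with each formula
$\ffi$, state $\oo$, and player $i$ a sentence $\sen\ffi_{\oo,i}$, which says
that $\ffi$ holds at $\oo$ according to $i$.

\paragraph{Players who are aware of the ambiguity}
Let $\sen p_{\oo,i}$ be $\top$ if $\pi_i$ makes $p$ true at $\oo$, and $\bot$
otherwise. The map $\sen\cdot_{\oo,i}$ commutes with negation and conjunction.
If $\theta$ is the formula $\sum_{l=1}^k a_l\pr_j(\ffi_l)\ge b$, then
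$\sen\theta_{\oo,i}=\beta_jQ$, where
\[
Q=\bigvee_{(E_1,\ldots,E_k)}\ \bigwedge_{l=1}^k
\Bigl(\bigwedge_{\oo'\in E_l}\sen{\ffi_l}_{\oo',j}\wedge
\bigwedge_{\oo'\notin E_l}\neg\sen{\ffi_l}_{\oo',j}\Bigr),
\]
and the disjunction is over the tuples of subsets of $\Oo$ such that
$\sum_la_l\mu_{j,\oo}(E_l)\ge b$. The sentence $Q$ just says that the inequality
holds when $j$ interprets the $\ffi_l$. A possible-worlds player requires $Q$ to
be true, and a prover requires a proof of it. Finally, let
\[
\sen{\CB_G\ffi}_{\oo,i}=\bigwedge_{k=1}^{2|\Oo|}\sen{\EB_G^k\ffi}_{\oo,i}.
\]
Lemma~\ref{lem:paths} below shows that the omitted conjuncts are redundant.
The definition is by recursion on the nesting depth of common belief and,
within that, on length. We say that $(M,\oo,i)\vDash\ffi$ \emph{with innermost
scope} if $\sen\ffi_{\oo,i}$ is true.

In particular, $\sen{B_j\ffi}_{\oo,i}\equiv
\beta_j\bigwedge_{\oo\to_j\oo'}\sen\ffi_{\oo',j}$. So a prover believes $\ffi$
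exactly if she can prove that $\ffi$ holds at each state that she considers
possible. By P1, for a nonempty word $w=j_1\cdots j_k$,
\begin{equation}\label{eq:path}
\sen{B_{j_1}\cdots B_{j_k}\ffi}_{\oo,i}\equiv
\bigwedge_{\oo\to_w\oo'}\beta_w\sen\ffi_{\oo',j_k}.
\end{equation}
Call $\beta_w\sen\ffi_{\oo',j_k}$ the \emph{$\ffi$-sentence} of a path with word
$w$ and endpoint $\oo'$. Say that $\alpha$ is \emph{the conjunction of} a
possibly infinite set $X$ of sentences if $\alpha\equiv\bigwedge X_0$ for some
finite $X_0\subseteq X$, and $\alpha\preceq\alpha'$ for all $\alpha'\in X$. In
that case, by P1, $\beta_j\alpha$ is the conjunction of
$\{\beta_j\alpha':\alpha'\in X\}$.

\begin{lemma}\label{lem:paths}
The sentence $\sen{\CB_G\ffi}_{\oo,i}$ is the conjunction of the
$\ffi$-sentences of all nonempty paths from $\oo$ whose letters are in $G$. In
particular, $\CB_G\ffi$ holds iff $\EB_G^k\ffi$ holds for every $k\ge1$.
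\end{lemma}

\begin{proof}
By \eqref{eq:path}, it suffices to show that the $\ffi$-sentence of a path
$\oo_0\to_{j_1}\cdots\to_{j_k}\oo_k$ with $k>2|\Oo|$ follows in $\PA$ from that
of a shorter nonempty path. Let $t$ be the last position such that $j_t$ is a
prover, with $t=0$ if there is none. One of the two lists
$\oo_0,\ldots,\oo_{t-1}$ and $\oo_t,\ldots,\oo_{k-1}$ contains a repeated state.
Delete the steps between the two occurrences; this preserves the last step. In
the first case, the deleted operators lie outside the $\Sigma_1$ sentence
beginning with $\beta_{j_t}$, so \eqref{eq:subword} applies. In the second case,
the deleted operators are all the identity.
\end{proof}

\paragraph{Players who are unaware of the ambiguity}
An unaware player attributes her own understanding of the whole language to
everyone. Accordingly, $(M,\oo,i)\vDash\ffi$ \emph{with outermost scope} if it
holds with innermost scope after every $\pi_j$ is replaced by $\pi_i$ and every
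$\beta_j$ is replaced by $\beta_i$. If there are no provers, the two semantics
are exactly those of Halpern and Kets, restricted to finite structures.

\begin{example}
Suppose that there is one state, that 1 is a prover who uses $\PA$, and that 2
is a possible-worlds player. Let $\ffi$ be $\neg B_1\false$. With innermost
scope, $\ffi$ says that $\PA$ is consistent. So $B_2\ffi$ holds, while $B_1\ffi$
fails by G\"odel's second incompleteness theorem. With outermost scope, $\ffi$
is common belief according to 2, while according to 1, neither player believes
it.
\end{example}

Fix a scope. A formula $\ffi$ is \emph{valid} if $(M,\oo,i)\vDash\ffi$ for all
$M$, $\oo$, and $i$, and \emph{satisfiable} if $\neg\ffi$ is not valid. The
logic is \emph{axiomatizable} if its valid formulas are recursively enumerable.

Following Halpern and Kets, let $M_c$ be the common-interpretation structure
over $\Phi\times N$ that has the states, partitions, and probabilities of $M$,
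and interprets $(p,i)$ as $\pi_i$ interprets $p$. We always evaluate formulas
in $M_c$ by the standard possible-worlds semantics. The logic is
\emph{translatable} if, for every $\ffi$ and $i$, there is a formula
$\ffi'\in\mathcal L(\Phi\times N)$ such that, for all $M$ and $\oo$,
\[
(M,\oo,i)\vDash\ffi\quad\text{iff}\quad(M_c,\oo)\vDash\ffi'.
\]

\section{Finite heights can be translated away}\label{sec:finite}

When all heights are finite, only finitely many sentences can arise, up to
equivalence. We can then keep track of them in the standard language. We use
the fact that standard validity in finite common-interpretation structures is
decidable (cf.\ Fagin and Halpern 1994).\footnote{Here is the usual argument.
Let $\Gamma$ consist of the subformulas of a given formula, together with
$\psi\wedge\CB_G\psi$ and $B_j(\psi\wedge\CB_G\psi)$ for each subformula
$\CB_G\psi$ and $j\in G$. Identify states that agree on $\Gamma$. Put two
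classes in the same $j$-cell if they agree on $j$'s probability formulas in
$\Gamma$, and give that cell the average of the images of the measures
$\mu_{j,\oo}$ over its states. This preserves the truth of the formulas in
$\Gamma$. So it suffices to search structures with at most $2^{|\Gamma|}$
states, which amounts to solving finitely many systems of linear inequalities.}

\begin{theorem}\label{thm:finite}
If every prover has finite height, then, with either scope, the logic is
translatable and validity is decidable.
\end{theorem}

\begin{proof}
First consider innermost scope. Let $P$ be the set of provers, and let
$H=1+\sum_{j\in P}h_j$. A word $w$ with at least $H$ letters from $P$ contains
some $j\in P$ at least $h_j+1$ times. The $\Sigma_1$ sentence
$\beta_j^{h_j+1}\bot$ is true, and hence provable. So, by \eqref{eq:subword}
and P1,
\begin{equation}\label{eq:collapse}
\beta_w\alpha\equiv\top\quad\text{for all $\alpha$, if $w$ has at least $H$
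letters from $P$.}
\end{equation}

Let $A$ be the Boolean algebra of sentences generated from $\bot$ by the
connectives and the operators $\beta_j$, taken modulo $\equiv$. It contains
every $\sen\ffi_{\oo,i}$. We claim that $A$ is finite. Let
$\gamma_k=\bigwedge_{w\in P^k}\beta_w\bot$, and write $\alpha\sim_k\alpha'$ if
$\gamma_k\preceq(\alpha\biimp\alpha')$. This equivalence relation respects the
connectives, and $\sim_0$ has one class. If $\alpha\sim_k\alpha'$ and $j\in P$,
then P1 gives
\[
\gamma_{k+1}\preceq\beta_j\gamma_k\preceq(\beta_j\alpha\biimp\beta_j\alpha').
\]
Every element of $A$ is a Boolean combination of sentences $\beta_j\alpha$ with
$j\in P$ and $\alpha\in A$. Hence, if $\sim_k$ has finitely many classes, so
does $\sim_{k+1}$. By \eqref{eq:collapse}, $\sim_H$ is $\equiv$, which proves
the claim.

For atoms $x$ and $y$ of $A$, write $xR_jy$ if $x\not\preceq\beta_j\neg y$. Each
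$\alpha\in A$ is equivalent to the conjunction of the $\neg y$ such that
$y\not\preceq\alpha$. So P1 gives
\begin{equation}\label{eq:atoms}
x\preceq\beta_j\alpha\quad\text{iff}\quad
y\preceq\alpha\text{ for all $y$ such that }xR_jy.
\end{equation}

Next we remove the provers from the common-belief operators. Suppose that
$G\cap P\ne\emptyset$. Let $S=G\setminus P$, and write $C^*\psi$ for
$\psi\wedge\CB_S\psi$, where $\CB_\emptyset\psi$ means $\true$. Replace
$\CB_G\ffi$ by
\[
\CB_S\ffi\wedge\bigwedge_{k=1}^{H-1}C^*(\EB_{G\cap P}\,C^*)^k\ffi .
\]
By \eqref{eq:path} and Lemma~\ref{lem:paths}, the sentence of this formula is
the conjunction of the $\ffi$-sentences of the nonempty paths with letters in
$G$, fewer than $H$ of which are provers. By \eqref{eq:collapse}, it is
equivalent to the sentence of $\CB_G\ffi$. Working from the inside out, we may
thus assume that common belief is applied only to sets $S$ of possible-worlds
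players.

For such a formula $\ffi$, a player $i$, and an atom $x$, define
$\ffi^{i,x}\in\mathcal L(\Phi\times N)$ as follows:
\begin{itemize}
\item $p^{i,x}=(p,i)$, and the translation commutes with $\neg$ and $\wedge$;
\item $\bigl(\sum_la_l\pr_j(\ffi_l)\ge b\bigr)^{i,x}=
\bigwedge_{y:\,xR_jy}\bigl(\sum_la_l\pr_j(\ffi_l^{j,y})\ge b\bigr)$;
\item $(\CB_S\ffi)^{i,x}=\chi\wedge\CB_S\chi$, where
$\chi=\bigwedge_{j\in S}B_j\ffi^{j,x}$.
\end{itemize}
(The last clause is essentially that of Halpern and Kets.) By induction on
$\ffi$,
\[
(M_c,\oo)\vDash\ffi^{i,x}\quad\text{iff}\quad x\preceq\sen\ffi_{\oo,i}.
\]
The Boolean cases hold because $x$ is an atom. For a probability formula, an
atom $y$ satisfies $y\preceq Q$ iff the sets
$E_l=\{\oo':y\preceq\sen{\ffi_l}_{\oo',j}\}$ satisfy the inequality, and we apply
\eqref{eq:atoms}. For $\CB_S\ffi$, both sides say that
$x\preceq\sen\ffi_{\oo',j}$ whenever a path from $\oo$ with letters in $S$ ends
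with a $j$-step to $\oo'$.

Exactly one atom $x_0$ is true, and $\alpha\in A$ is true iff
$x_0\preceq\alpha$. So $\ffi^{i,x_0}$ is the required translation. For outermost
scope and player $i$, apply this construction with all readings equal to
$\beta_i$, and then replace each $(p,j)$ by $(p,i)$.

In both cases the translation is computable, since it depends on the readings
only through a fixed finite amount of data. Every finite common-interpretation
structure over $\Phi\times N$ has the form $M_c$. So $\ffi$ is valid iff its $n$
translations are valid in the standard sense, and this is decidable.
\end{proof}

\section{Infinite height rules out an axiomatization}\label{sec:infinite}

Call a pair of distinct players \emph{unbounded} if at least one of them is a
prover and $\beta_w\bot$ is false for every word $w$ over the pair. A prover of
infinite height forms an unbounded pair with any possible-worlds player, and
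with any other player who has her reading. Any two provers with
$\Sigma_1$-sound axiom systems also form an unbounded pair.

Until Theorem~\ref{thm:infinite}, we use innermost scope, and assume that
$\{1,2\}$ is unbounded and that 1 is a prover. We write $\CB$ for
$\CB_{\{1,2\}}$.

\subsection{Comparing depths of belief}

We represent the numbers $m\in\mathbb N\cup\{\infty\}$ by the sentences
\[
\delta_m=(\beta_1\beta_2)^m\beta_1\bot\quad(m<\infty),\qquad
\delta_\infty=\top .
\]
All the $\delta_m$ with $m$ finite are false, so their truth values do not
distinguish them. Provability does.

\begin{lemma}\label{lem:compare}
Let $a,b\in\mathbb N\cup\{\infty\}$.
\begin{itemize}
\item[(a)] If $a\le b$, then $\delta_a\preceq\delta_b$.
\item[(b)] If $\beta_w(\delta_a\imp\delta_b)$ is true for some word $w$ over
$\{1,2\}$ that contains 1, then $a\le b$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:subword}. For (b), suppose that $a>b$, so that
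$b$ is finite. Write $w=ujv$, where $j$ is the last prover in $w$; then
$\beta_v$ is the identity. By \eqref{eq:subword} and (a), we have
$\beta_j\delta_b\preceq\delta_{b+1}\preceq\delta_a$. So P1 and P3 give
\[
\beta_w(\delta_a\imp\delta_b)\preceq
\beta_u\beta_j(\beta_j\delta_b\imp\delta_b)\preceq\beta_u\beta_j\delta_b .
\]
The last sentence is false, because the pair is unbounded. Hence so is the
first.
\end{proof}

For $q\in\Phi$, let the \emph{depth} $d_q(\oo)$ be the least $m$ such that
$\oo\to_{(12)^m1}\oo'$ for some state $\oo'$ at which $\pi_1$ makes $q$ false.
Here and below, the minimum of the empty set is $\infty$. For $k\ge0$, define
\[
D_kq=B_1\psi\wedge B_1\CB\,B_1\psi,\qquad
\text{where }\psi=q\vee(B_2B_1)^k\false .
\]

\begin{lemma}\label{lem:depth}
In every structure, for all $\oo$ and $i$:
\begin{itemize}
\item[(a)] $\sen{D_kq}_{\oo,i}\equiv\delta_{d_q(\oo)+k}$.
\item[(b)] If $g$ is a propositional formula, then
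$\sen{B_1B_2(g\imp D_0q)}_{\oo,i}\equiv\delta_{1+m}$, where
\[
m=\min\{d_q(\oo'):\oo\to_{12}\oo'\text{ and $\pi_2$ makes $g$ true at
$\oo'$}\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\sigma=(\beta_2\beta_1)^k\bot$. By \eqref{eq:path} and seriality,
$\sen\psi_{\oo',1}$ is equivalent to $\sigma$ if $\pi_1$ makes $q$ false at
$\oo'$, and to $\top$ otherwise. Let $W$ be the set of words of the form $1$ or
$1v1$, with $v$ a nonempty word over $\{1,2\}$, that lead from $\oo$ to a state
where $\pi_1$ makes $q$ false. By \eqref{eq:path} and Lemma~\ref{lem:paths},
$\sen{D_kq}_{\oo,i}$ is the conjunction of $\{\beta_w\sigma:w\in W\}$.

Let $d=d_q(\oo)$. Given $w\in W$, replace each block of equal letters by a
single letter. The result is a subword of $w$ of the form $(12)^m1$. By
transitivity it leads to the same state, so $m\ge d$. Thus, if $d=\infty$, then
$W$ is empty. If $d$ is finite, then $(12)^d1$ belongs to $W$ and is a subword of
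every member of $W$. By \eqref{eq:subword}, the conjunction is then equivalent
to $\beta_{(12)^d1}\sigma=\delta_{d+k}$. This proves (a).

Part (b) follows from (a), \eqref{eq:path}, and Lemma~\ref{lem:compare}(a),
since $\beta_1\beta_2\delta_m\equiv\delta_{1+m}$ for all $m\le\infty$.
\end{proof}

Depths can be prescribed by means of graphs. Let $F$ be a finite connected
undirected graph with at least one edge and a truth assignment at each vertex.
The states of the structure $M_F$ are the pairs $(v,e)$, where $v$ is an
endpoint of the edge $e$. Player 1 observes $v$, player 2 observes $e$, and any
other players observe the whole state. There is a uniform common prior, and all
players use the assignment of $v$ at $(v,e)$. The relation $\to_{12}$ leads from
a state with vertex $v$ to states whose vertices are exactly $v$ and its
neighbors. Hence $d_q(v,e)$ is the distance in $F$ from $v$ to the nearest
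vertex where $q$ is false.

\subsection{Depths as counters}

A \emph{program} is a finite directed graph with a start node $s$ that has no
incoming edges and a final node $f\ne s$ that has no outgoing edges. Every
other node is labeled $\mathit{inc}_c$, $\mathit{dec}_c$, $\mathit{zero}_c$, or
$\mathit{pos}_c$, for some $c\in\{1,2\}$, or $\mathit{tick}$. Let $e_c(u)$ be
$1$ if $u$ is labeled $\mathit{inc}_c$, $-1$ if it is labeled $\mathit{dec}_c$,
and $0$ otherwise. Along a path $s=u_0,\ldots,u_L=f$, counter $c$ has value
$x_c(t)=\sum_{t'<t}e_c(u_{t'})$ at time $t$. The path is \emph{successful} if
$x_c(t)=0$ whenever $u_t$ is labeled $\mathit{zero}_c$, $x_c(t)\ge1$ whenever
$u_t$ is labeled $\mathit{pos}_c$, and $x_1(L)=x_2(L)=0$.

The halting problem for two-counter machines started with empty counters is
$\Sigma^0_1$-complete (Minsky 1967). We may assume that a machine empties its
counters before it halts, so it is $\Sigma^0_1$-complete to decide whether a
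program has a successful path. By subdividing every edge with two
$\mathit{tick}$ nodes, we may also assume that a program has no cycle of length
1 or 2, and that every infinite path visits $\mathit{tick}$ nodes infinitely
often.

Lemma~\ref{lem:depth}(b) controls only the \emph{least} depth among the
successors of a state, and different propositions may attain their least depths
at different successors. So a simulated counter may increase when it should not.
To detect this, we store both the counter and its negative, relative to a clock.
Recovering an exact computation from one-sided errors is a familiar idea in the
study of faulty counter machines (Mayr 2003; Hampson, Kikot, and Kurucz 2016).

We use a proposition $p_u$ for each node $u$, and a proposition $q_r$ for each
$r\in\{0,\pm1,\pm2\}$. Write $d_r$ for $d_{q_r}$. The clock is $d_0$, and the
intention is that $d_{\pm c}-d_0=\pm x_c$. Let $e_0=0$ and $e_{-c}=-e_c$. Let
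$\epsilon_r(u)=-1$ if $u$ is labeled $\mathit{tick}$, and
$\epsilon_r(u)=e_r(u)$ otherwise. Then $\epsilon_r(u)\in\{-1,0,1\}$ and
$\epsilon_r-\epsilon_0=e_r$. Let $g_u$ be the disjunction of the $p_{u'}$ over
the successors $u'$ of $u$. Define $\step_f=\true$ and, for $u\ne f$,
\[
\step_u=\bigwedge_r\bigl(D_{1+\epsilon_r(u)}q_r\biimp
B_1B_2(g_u\imp D_0q_r)\bigr).
\]
Also define
\[
\test_u=\begin{cases}
\bigwedge_r(D_0q_r\biimp D_0q_0)&\text{if $u\in\{s,f\}$,}\\
D_0q_c\biimp D_0q_0&\text{if $u$ is labeled $\mathit{zero}_c$,}\\
D_1q_0\imp D_0q_c&\text{if $u$ is labeled $\mathit{pos}_c$,}\\
\true&\text{otherwise.}
\end{cases}
\]
Finally, let $\chi=\bigwedge_u\bigl(p_u\imp(\test_u\wedge\step_u)\bigr)$, and
let
\[
\Psi=\neg B_1B_2(p_s\imp D_0q_0)\wedge\CB\,\chi .
\]

\begin{proposition}\label{prop:machine}
If $\Psi$ is satisfiable, then the program has a successful path. If the
program has a successful path, then $\Psi$ holds according to every player at
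some state of a structure of the form $M_F$.
\end{proposition}

\begin{proof}
Suppose that $(M,\oo,i)\vDash\Psi$. We construct a path $u_0,u_1,\ldots$ in the
program and states $\oo_0,\oo_1,\ldots$ such that $\oo\to_{(12)^{t+1}}\oo_t$,
$\pi_2$ makes $p_{u_t}$ true at $\oo_t$, and $d_0(\oo_t)$ is finite. Take
$u_0=s$. A suitable $\oo_0$ exists by the first conjunct of $\Psi$ and
Lemma~\ref{lem:depth}(b), because $\delta_\infty$ is true.

Suppose that we have $u_t$ and $\oo_t$, and let $w=(12)^{t+1}$. By
Lemma~\ref{lem:paths}, $\beta_w\sen\chi_{\oo_t,2}$ is true. Regard each
biconditional in $\test_{u_t}$ and $\step_{u_t}$ as two implications. By
Lemma~\ref{lem:depth}, the sentence at $\oo_t$ of each implication in these
conjunctions is equivalent to one of the form $\delta_a\imp\delta_b$. By P1,
$\beta_w(\delta_a\imp\delta_b)$ is true, so $a\le b$ by
Lemma~\ref{lem:compare}(b). Thus, all the corresponding numerical comparisons
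hold at $\oo_t$.

If $u_t=f$, we stop. Otherwise, $\step_{u_t}$ gives, for each $r$,
\[
d_r(\oo_t)+\epsilon_r(u_t)=\min\{d_r(\oo'):\oo_t\to_{12}\oo'
\text{ and $\pi_2$ makes $g_{u_t}$ true at $\oo'$}\}.
\]
For $r=0$ the left side is finite. Choose $\oo_{t+1}$ to attain that minimum,
and choose a successor $u_{t+1}$ of $u_t$ such that $\pi_2$ makes $p_{u_{t+1}}$
true at $\oo_{t+1}$. Then
\begin{equation}\label{eq:gain}
d_r(\oo_{t+1})\ge d_r(\oo_t)+\epsilon_r(u_t)\quad
\text{for all $r$, with equality for $r=0$.}
\end{equation}

The clock $d_0(\oo_t)$ is a natural number that never increases and that drops
at every $\mathit{tick}$ node. So the construction stops, say with $u_L=f$. By
$\test_f$, every $d_r(\oo_L)$ equals $d_0(\oo_L)$, and so is finite. By
\eqref{eq:gain}, every $d_r(\oo_t)$ is finite too. Let
$z_r(t)=d_r(\oo_t)-d_0(\oo_t)$. By $\test_s$ and $\test_f$, we have
$z_r(0)=z_r(L)=0$. Fix $c\in\{1,2\}$, and consider the numbers
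\[
z_r(t+1)-z_r(t)-e_r(u_t),\qquad r\in\{c,-c\},\quad0\le t<L .
\]
They are nonnegative by \eqref{eq:gain}. Their sum is 0, since the differences
telescope and $e_{-c}=-e_c$. So they are all 0, and $z_c(t)=x_c(t)$ for all $t$.
The comparisons given by the formulas $\test_{u_t}$ now show that
$u_0,\ldots,u_L$ is successful.

Conversely, let $u_0,\ldots,u_L$ be a successful path, and let
\[
y_r(t)=L+1+\sum_{t'<t}\epsilon_r(u_{t'})\qquad(0\le t\le L).
\]
Then $y_r(t)\ge1$ and $y_{\pm c}(t)-y_0(t)=\pm x_c(t)$. Build a tree $F$ from a
path $v_0,\ldots,v_L$ by attaching to $v_t$, for each $t$ and $r$, a new path
with $y_r(t)$ edges. Make $q_r$ false exactly at the far ends of the paths
attached for $r$. Make $p_u$ true exactly at those $v_t$ for which $u_t=u$.
Since $y_r$ changes by at most 1 in each step, the value of $d_r$ at a state
with vertex $v_t$ is
\[
\min_{t'}\bigl(|t-t'|+y_r(t')\bigr)=y_r(t).
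\]
The program has no cycle of length 1 or 2. So, for $t<L$, the only vertex among
$v_t$ and its neighbors that satisfies $g_{u_t}$ is $v_{t+1}$. By
Lemma~\ref{lem:depth}, both sides of the $r$th biconditional in $\step_{u_t}$
then have sentences equivalent to $\delta_{1+y_r(t+1)}$ at states with vertex
$v_t$. Because the path is successful, the sentence of $\test_{u_t}$ at those
states is provable, for every $t\le L$, by Lemmas~\ref{lem:depth}(a)
and~\ref{lem:compare}(a). At all other vertices, every $p_u$ is false.

Thus, $\sen\chi_{\oo',j}\equiv\top$ for all states $\oo'$ of $M_F$ and all $j$,
and so $\CB\,\chi$ holds everywhere. At a state with vertex $v_0$, the sentence
of the first conjunct of $\Psi$ is equivalent to $\neg\delta_m$ for a finite
$m$, which is true.
\end{proof}

\begin{theorem}\label{thm:infinite}
Suppose either that we use innermost scope and some pair of players is
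unbounded, or that we use outermost scope and some prover has infinite height.
\begin{itemize}
\item[(a)] Validity is $\Pi^0_1$-hard, so the logic is not axiomatizable. This
remains so for formulas whose only modal operators are the belief and
common-belief operators of two players, with common belief nested to depth two.
It also remains so for validity in any class of structures that includes those
with a common interpretation and a uniform common prior.
\item[(b)] The logic is not translatable.
\end{itemize}
\end{theorem}

\begin{proof}
For innermost scope, (a) follows from Proposition~\ref{prop:machine}, after
renaming the players: $\neg\Psi$ is valid iff the program has no successful
path.

For outermost scope, choose $h\ge1$ greater than all the finite heights of
provers, and let $\eta=\neg B_1^h\false\wedge\neg B_1\neg B_1\false$. According
to player $i$, the sentence of $\eta$ is equivalent to
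$\neg\beta_i^h\bot\wedge\neg\beta_i\neg\beta_i\bot$. The first conjunct is
false if $i$ is a prover of finite height, and the second is false if $i$ is a
possible-worlds player. If $i$ is a prover of infinite height, then both are
true, since $\beta_i\neg\beta_i\bot\preceq\beta_i\bot$ by P3. In that case,
$\{1,2\}$ is unbounded once all readings are replaced by $\beta_i$. So, by
Proposition~\ref{prop:machine}, $\eta\wedge\Psi$ is satisfiable iff the program
has a successful path, and it is then satisfiable in some $M_F$.

For (b), consider $\ffi=B_1(D_0q\biimp D_0q')$; with outermost scope, evaluate
it according to a prover of infinite height. For $a,b\ge1$, let $F$ be the path
with vertices $-a,\ldots,b$. Make $q$ false only at $-a$, make $q'$ false only at
$b$, and make all other propositions true everywhere. At the state
$(0,\{0,1\})$ of $M_F$, the sentence of $\ffi$ is equivalent to
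$\beta_1(\delta_a\biimp\delta_b)$. By Lemma~\ref{lem:compare}, it is true iff
$a=b$.

List the states of $M_F$ in their order along the path, and mark the state of
evaluation, to get the binary word $0^{2a}10^{2b-1}$. The partitions and
propositions are definable on this word in monadic second-order logic,
uniformly in $a$ and $b$. Each cell consists of one state or of two equally
likely states. So, in the standard semantics, a probability formula is a
Boolean condition on the truth values of its subformulas in the cell, while
common belief is defined by reachability. Hence the truth of any fixed formula
of $\mathcal L(\Phi\times N)$ at the marked state is definable in monadic
second-order logic. Every set of words so definable is regular (B\"uchi 1960).
A translation of $\ffi$ would therefore make $\{0^{2a}10^{2a-1}:a\ge1\}$
regular, which it is not.
\end{proof}

In particular, both conclusions hold, with either scope, whenever there is at
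least one prover and all the axiom systems in use are $\Sigma_1$-sound.

\section{Axiomatizability and agreeing to disagree}\label{sec:main}

Say that player $i$ \emph{can agree to disagree} with player $j$ if there are a
structure $M$ with a common prior and a common interpretation, a state $\oo$, a
primitive proposition $p$, and rationals $b>b'$ such that
\[
(M,\oo,i)\vDash\CB_{\{i,j\}}\bigl(\pr_i(p)\ge b\wedge\pr_j(p)\le b'\bigr).
\]
Here $\pr_j(p)\le b'$ abbreviates $-\pr_j(p)\ge-b'$. In the standard semantics,
this is impossible (Aumann 1976).

\begin{proposition}\label{prop:agree}
With either scope, a prover can agree to disagree with a possible-worlds player
iff her height is finite.
\end{proposition}

\begin{proof}
Call the prover 1 and the other player 2, and let $\theta$ be the conjunction of
the two inequalities. The operator $\beta_2$ used in evaluating the formula is
the identity with innermost scope, and is $\beta_1$ with outermost scope. Call a
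state \emph{good} if the two inequalities are numerically correct there. The
sentence of $\theta$ is equivalent to $\top$ at a good state. At any other
state, it implies $\beta_1\bot$ in $\PA$.

Suppose that $h_1=\infty$ and that $\CB_{\{1,2\}}\theta$ holds at $\oo$. Let $E$
be the set of states reachable from $\oo$ by nonempty words over $\{1,2\}$. By
Lemma~\ref{lem:paths}, every state in $E$ is good, for otherwise some
$\beta_1^k\bot$ would be true. Now Aumann's argument applies. The set $E$ is
nonempty and is a union of cells of each player. Averaging over these cells,
the prior probability of $p$ given $E$ is at least $b$ and at most $b'$, a
contradiction.

Suppose instead that $h_1=h$ is finite. We use a chain of the kind that shows
that finitely many levels of mutual belief do not force agreement (cf.\ Lipman
2003). Let $m=2h+2$ and $\Oo=\{-m,\ldots,m\}$. Give state $k$ prior probability
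proportional to $2^k$, and make $p$ true at the odd states. The cells of player
1 are the nonempty sets $\{2k,2k+1\}\cap\Oo$, and those of player 2 are the
nonempty sets $\{2k-1,2k\}\cap\Oo$. With $b=2/3$ and $b'=1/3$, every state other
than $\pm m$ is good. A path from 0 to $\pm m$ has at least $h+1$ steps of player
1. Since $\beta_1^{h+1}\bot\equiv\top$, its $\theta$-sentence is provable, by
\eqref{eq:subword} and P1. So the $\theta$-sentences of all nonempty paths from
0 over $\{1,2\}$ are provable, and $\CB_{\{1,2\}}\theta$ holds at 0.
\end{proof}

We can now put the pieces together.

\begin{theorem}\label{thm:main}
Suppose that there is at least one prover and at least one possible-worlds
player. With either scope, the following are equivalent:
\begin{itemize}
\item[(a)] the logic is axiomatizable;
\item[(b)] validity is decidable;
\item[(c)] the logic is translatable;
\item[(d)] every prover can agree to disagree with some (equivalently, every)
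possible-worlds player;
\item[(e)] every prover has finite height.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:finite}, (e) implies (b) and (c), and (b) clearly implies
(a). If (e) fails, then some prover has infinite height, and she forms an
unbounded pair with a possible-worlds player. So (a) and (c) fail, by
Theorem~\ref{thm:infinite}. Finally, (d) and (e) are equivalent by
Proposition~\ref{prop:agree}.
\end{proof}

\section{A common axiom system}\label{sec:common}

Provability in $\PA$ is undecidable, so one might suspect that
Theorem~\ref{thm:infinite} merely inherits this from the definition of truth.
The next result shows that it does not, and that common belief is essential.
It rests on the normal form for variable-free sentences of provability logic
(Boolos 1976), whose short proof we include.

\begin{theorem}\label{thm:common}
Suppose that there is at least one prover, and that all provers use the same
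axiom system $T$, of height $h\le\infty$. With either scope:
\begin{itemize}
\item[(a)] Whether $(M,\oo,i)\vDash\ffi$ depends on $T$ only through $h$. If the
probabilities are rational, it can be decided in time polynomial in the sizes of
$M$ and $\ffi$.
\item[(b)] Validity is decidable for formulas without common belief.
\item[(c)] For the full language, validity is decidable if $h$ is finite, and is
$\Pi^0_1$-complete if $h=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\beta$ be the provers' reading. Give each Boolean combination $\alpha$ of
the sentences $\beta^k\bot$ a \emph{trace} $|\alpha|\subseteq\mathbb N$, by
letting $|\beta^k\bot|=\{0,\ldots,k-1\}$ and interpreting the connectives as set
operations. Since $\beta^k\bot\preceq\beta^{k+1}\bot$, propositional reasoning
shows that $|\alpha|\subseteq|\alpha'|$ implies $\alpha\preceq\alpha'$. So, if
$|\alpha|=\mathbb N$, then $\beta\alpha\equiv\top$. Otherwise, let $m$ be the
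least number not in $|\alpha|$. Then
\[
\beta^m\bot\preceq\alpha\preceq(\beta^{m+1}\bot\imp\beta^m\bot),
\]
and applying $\beta$ and P3 gives $\beta\alpha\equiv\beta^{m+1}\bot$. In both
cases, $\beta\alpha$ is equivalent to a combination with trace
\begin{equation}\label{eq:trace}
\{\ell:\text{every $\ell'<\ell$ is in $|\alpha|$}\}.
\end{equation}
By recursion, we get a trace for each $\sen\ffi_{\oo,i}$ that does not depend on
$T$. Recall that $\beta^k\bot$ is true iff $k>h$. So the sentence is true iff its
trace contains $h$, when $h$ is finite, and iff its trace is cofinite, when
$h=\infty$.

Say that a trace \emph{settles by} $m$ if it contains all or none of the numbers
$\ell\ge m$. The connectives preserve this property, and \eqref{eq:trace} raises
$m$ by at most 1. So all the traces needed to evaluate $\ffi$ settle by
$2|\Oo|$ times the length of $\ffi$. For each subformula, we tabulate them up to
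that bound, for all states and players. For a probability formula, $\ell$ is in
the trace of $Q$ iff the sets $E_l$ of states at which $\ell$ is in the trace of
$\ffi_l$ (according to $j$) satisfy the inequality. This can be checked
directly. A common-belief operator requires $2|\Oo|$ rounds of this computation
for $\EB_G$. The whole computation takes polynomial time, which proves (a).

If $\ffi$ has modal depth $d$ and does not mention common belief, then its traces
settle by $d$ in every structure. Use the translation in the proof of
Theorem~\ref{thm:finite}, with the numbers $0,\ldots,d$ in place of atoms. Let
$\ell R_j\ell'$ mean $\ell'<\ell$ if $j$ is a prover, and $\ell'=\ell$ otherwise.
With \eqref{eq:trace} in place of \eqref{eq:atoms}, the same induction shows that
$\ffi^{i,\ell}$ holds at $\oo$ iff $\ell$ is in the trace of $\sen\ffi_{\oo,i}$.
So $\ffi^{i,\min(h,d)}$ is a computable translation. Outermost scope is handled
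as before, and (b) follows.

For (c), the case of finite $h$ is Theorem~\ref{thm:finite}. If $h=\infty$, then
a prover forms an unbounded pair with any other player, so hardness follows from
Theorem~\ref{thm:infinite}. For the upper bound, fix the states, partitions, and
interpretations of a structure. The sentence $\sen\ffi_{\oo,i}$ then depends on
the probabilities only through which of finitely many linear inequalities with
rational coefficients they satisfy. A solvable finite system of weak and strict
inequalities of this kind has a rational solution. So a satisfiable formula has
a model with rational probabilities. By (a), the satisfiable formulas are
recursively enumerable.
\end{proof}

\section{Discussion}\label{sec:concl}

Ambiguity about primitive propositions is something that a modeler may choose to
represent directly or to translate away. With ambiguity about belief, that choice
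can disappear. Once a player with true axioms reads belief as proof, the same
formulas compare depths of mutual belief, which the standard semantics cannot
do. The cause is the presence of this reading together with common belief: by
Theorem~\ref{thm:common}, the difficulty persists even if everyone adopts the
prover's reading.

The lower bound depends on few of our modeling choices. One could read a
prover's probability formulas differently, for example by measuring the set of
states at which she can prove $\ffi$. This would not affect
Theorem~\ref{thm:infinite}, whose proof uses only $B_1$, $B_2$, and common
belief. We have used finite structures, so that a prover can be handed a complete
description of them. But the first half of Proposition~\ref{prop:machine} gets
termination from the clock, not from the finiteness of $\Oo$. So admitting
infinite structures would not restore an axiomatization, as long as
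\eqref{eq:path} and Lemma~\ref{lem:paths} continue to hold for the formulas
involved.

Some questions remain. With innermost scope, we have not classified all the
cases in which every player is a prover, the axiom systems differ, and some of
them are unsound. Our provers are also limited only by their axioms, and not by
the lengths of the proofs that they can find. We do not know whether a version
of Theorem~\ref{thm:main} holds for belief based on proofs of bounded length.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}

\item Artemov, S. N. and L. D. Beklemishev (2005). Provability logic. In
\emph{Handbook of Philosophical Logic}, 2nd ed., Vol.~13, pp.~189--360. Springer.

\item Aumann, R. J. (1976). Agreeing to disagree. \emph{Annals of Statistics} 4,
1236--1239.

\item Boolos, G. (1976). On deciding the truth of certain statements involving
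the notion of consistency. \emph{Journal of Symbolic Logic} 41, 779--781.

\item Boolos, G. (1993). \emph{The Logic of Provability}. Cambridge University
Press.

\item B\"uchi, J. R. (1960). Weak second-order arithmetic and finite automata.
\emph{Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik} 6,
66--92.

\item Dawar, A., E. Gr\"adel, and S. Kreutzer (2004). Inflationary fixed points
in modal logic. \emph{ACM Transactions on Computational Logic} 5, 282--315.

\item Fagin, R. and J. Y. Halpern (1994). Reasoning about knowledge and
probability. \emph{Journal of the ACM} 41, 340--367.

\item Fagin, R., J. Y. Halpern, Y. Moses, and M. Y. Vardi (1995).
\emph{Reasoning About Knowledge}. MIT Press.

\item Halpern, J. Y. and W. Kets (2014). A logic for reasoning about ambiguity.
\emph{Artificial Intelligence} 209, 1--10. arXiv:1401.2011.

\item Halpern, J. Y. and M. Y. Vardi (1989). The complexity of reasoning about
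knowledge and time, I: Lower bounds. \emph{Journal of Computer and System
Sciences} 38, 195--237.

\item Hampson, C., S. Kikot, and A. Kurucz (2016). The decision problem of modal
product logics with a diagonal, and faulty counter machines. \emph{Studia
Logica} 104, 455--486. arXiv:1509.02060.

\item Konolige, K. (1986). \emph{A Deduction Model of Belief}. Morgan Kaufmann.

\item Lipman, B. L. (2003). Finite order implications of common priors.
\emph{Econometrica} 71, 1255--1267.

\item L\"ob, M. H. (1955). Solution of a problem of Leon Henkin. \emph{Journal
of Symbolic Logic} 20, 115--118.

\item Mayr, R. (2003). Undecidable problems in unreliable computations.
\emph{Theoretical Computer Science} 297, 337--354.

\item Miller, J. S. and L. S. Moss (2005). The undecidability of iterated modal
relativization. \emph{Studia Logica} 79, 373--407.

\item Minsky, M. L. (1967). \emph{Computation: Finite and Infinite Machines}.
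Prentice-Hall.

\item Solovay, R. M. (1976). Provability interpretations of modal logic.
\emph{Israel Journal of Mathematics} 25, 287--304.

\item Vardanyan, V. A. (1986). Arithmetic complexity of predicate logics of
provability and their fragments. \emph{Soviet Mathematics Doklady} 33, 569--572.

\end{list}

\end{document}
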